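\documentclass{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\st}{\mathop{\mathrm{subject\,\,to}}}
\def\hx{\hat{x}}
\def\tx{\tilde{x}}
\def\R{\mathbb{R}}

\title{Short Proofs of Suboptimality Bounds for Stagewise Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stagewise algorithm approximates the solution path of a
norm-constrained convex problem by taking many small steepest descent
steps. \citet{stagewise} proved that if it starts from a solution at
radius $t_0$ and runs to radius $t$ with step size $\epsilon$, then its
excess loss is at most $L(t^2-t_0^2)+L(t-t_0)\epsilon$, where $L$ is
the Lipschitz constant of the gradient. His proof follows a duality gap
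from each iterate to the next. We show that it is enough to compare both
the estimate and the solution with one tangent line. The argument takes
a few lines and gives the stronger bound $L(t-t_0)^2/2$, whose constant
cannot be improved.

The same paper has a second theorem, with a much longer proof, stating
that a shrunken variant of the algorithm is exact in the limit under a
decay condition. We prove this in a few lines too, by showing that the
condition forces the loss to be constant. We also give a short direct
proof that does not rely on this degeneracy, and a lasso example in
which the conclusion fails once the condition is dropped.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $f:\R^n\to\R$ be a differentiable convex loss, and let $g$ be a norm
on $\R^n$, with dual norm $g^*(v)=\max_{g(z)\le 1}\langle v,z\rangle$.
We are interested in the regularized estimates
\begin{equation}
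\label{eq:prob}
\hx(t)\in\argmin_{x\in\R^n}\, f(x) \;\,\st\;\, g(x)\le t,
\end{equation}
for $t\ge 0$, and we assume throughout that, for some $L\ge0$,
\begin{equation}
\label{eq:lip}
g^*\big(\nabla f(x)-\nabla f(y)\big)\le L\, g(x-y)
\quad\text{for all } x,y.
\end{equation}
With a least squares loss and the $\ell_1$ norm, \eqref{eq:prob} is the
lasso, and forward stagewise regression offers a cheap approximation to
its path. \citet{stagewise} extended this method to general losses and
regularizers. His two procedures can be written together as follows.

\begin{algorithm}[\textbf{Stagewise procedure, with optional shrinkage}]
\label{alg:stage}
\hfill\par\smallskip\noindent
Choose $\epsilon>0$, $\alpha\in(0,1]$ and $t_0\ge0$, and let
$x^{(0)}=\hx(t_0)$. For $i=0,1,2,\ldots$, set
\begin{gather}
\label{eq:up}
x^{(i+1)}=\alpha x^{(i)}+\Delta_i, \qquad t_{i+1}=\alpha t_i+\epsilon,\\
\label{eq:dir}
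\text{where}\;\,\Delta_i\in\argmin_{z\in\R^n}\,
\langle\nabla f(x^{(i)}),z\rangle \;\,\st\;\, g(z)\le\epsilon.
\end{gather}
\end{algorithm}

The choice $\alpha=1$ gives the {\it general stagewise} procedure, and
$\alpha<1$ the {\it shrunken stagewise} procedure. Ties in
\eqref{eq:dir} may be broken in any way. In both cases $x^{(k)}$ serves
as a stand-in for $\hx(t_k)$, and the question is how much loss this
substitution costs.

\subsection{Summary of results}

The theory in \citet{stagewise} consists of two theorems, one for each
procedure. We prove both in full, and keep the numbers that they have in
the arXiv version of that paper. There are three points to make.

\begin{enumerate}
\item {\it A shorter proof of a stronger general bound.} The optimal
value $f(\hx(t))$ lies above a tangent line drawn at $t_0$, and the
stagewise loss rises above this line by at most $L(t-t_0)^2/2$. These
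two observations are the whole proof of Theorem \ref{thm:stage}.

\item {\it A short proof for shrunken stagewise.} Theorem
\ref{thm:shrunk} follows by comparing the gradients at two consecutive
iterates. The comparison also shows that no nonconstant loss satisfies
the hypotheses of the theorem. A second proof, a direct estimate of the
excess loss, does not use this fact.

\item {\it Limits to improvement.} One family of lasso problems in two
variables shows that the constant $1/2$ is sharp, and that Theorem
\ref{thm:shrunk} becomes false if its decay condition is deleted, or
replaced by monotone decay.
\end{enumerate}

Section \ref{sec:props} collects the elementary facts that we need and
reviews earlier work. Section \ref{sec:subopt} states the results, and
Section \ref{sec:disc} closes with a discussion. Proofs are in the
appendix.

\section{Properties of the stagewise iterates}
\label{sec:props}

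\subsection{Basic facts}

Write $\lambda_i=g^*(\nabla f(x^{(i)}))$; \citet{stagewise} calls these
the effective Lagrange parameters. Besides the inequality
$|\langle v,z\rangle|\le g^*(v)g(z)$, we use only the following.

\begin{itemize}
\item {\it Linear minimization.} The minimum of $\langle v,\cdot\rangle$
over the ball $\{g\le s\}$ is $-s\,g^*(v)$. The update $\Delta_i$
attains such a minimum by definition, and $x^{(0)}$ attains one by the
first-order optimality condition for \eqref{eq:prob}. Thus
\begin{equation}
\label{eq:lin}
\langle\nabla f(x^{(i)}),\Delta_i\rangle=-\epsilon\lambda_i,
\qquad
\langle\nabla f(x^{(0)}),x^{(0)}\rangle=-t_0\lambda_0.
\end{equation}

\item {\it Slow variation.} By \eqref{eq:lip} and the triangle
inequality for $g^*$,
\begin{equation}
\label{eq:slow}
|\lambda_i-\lambda_j|\le L\,g(x^{(i)}-x^{(j)}).
\end{equation}

\item {\it Feasibility and step length.} By \eqref{eq:up}, the triangle
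inequality for $g$, and induction,
\begin{equation}
\label{eq:feas}
g(x^{(i)})\le t_i,
\qquad
g(x^{(i+1)}-x^{(i)})\le(1-\alpha)t_i+\epsilon.
\end{equation}
\end{itemize}

\subsection{Related work}

The closest work is \citet{stagewise} itself, which contains the only
proofs of the two theorems that we know of. Both derive a recursion for
the {\it Frank-Wolfe duality gap} \citep{jaggi} at successive iterates.
For the first theorem, the recursion is unrolled into two sums of
gradient differences, which are bounded separately. For the second, the
sums carry geometric weights. They are split further, one is summed by
parts, and their limits are found from two lemmas on second-order
expansions.

The ingredients of our proof of Theorem \ref{thm:stage} are classical.
One is the quadratic upper bound used to analyze {\it steepest descent},
and the other is the {\it sensitivity inequality} for the optimal value
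of a convex problem; see Sections 9.4 and 5.6 of \citet{convex}. Carrying
a lower bound from one parameter value to another is also the principle
behind approximate path following, as in \citet{giesen} and Appendix A.2
of \citet{stagewise}. Our observation is that the lower bound from the
starting point never needs to be updated.

For the $\ell_1$ norm, \citet{lars} and \citet{boostpath} showed that the
limiting stagewise and exact paths agree when the latter is monotone in
each coordinate, and \citet{monotone} described the limiting stagewise
path as a monotone version of the lasso. Our example exploits the
discrepancy that these authors identified. \citet{fgm} showed that
shrinking the coefficients turns forward stagewise regression into a
lasso solver, and \citet{xieli} analyzed normalized steepest descent with
weight decay, for any norm, as a Frank-Wolfe method. We come back to this
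in Section \ref{sec:disc}. Finally, \citet{paik} and \citet{wei} compare
iterates with explicitly regularized solutions for other algorithms, such
as gradient, mirror, and projected gradient descent.

\section{Suboptimality of stagewise estimates}
\label{sec:subopt}

\subsection{The general stagewise procedure}

Our main result is the following strengthening of Theorem 1 in
\citet{stagewise}. It is proved in Appendix \ref{app:stage}.

\begin{theorem}
\label{thm:stage}
Let $f$ be differentiable and convex, let $g$ be a norm, and assume
\eqref{eq:lip}. Run Algorithm \ref{alg:stage} with $\alpha=1$ for $k$
steps, and let $t=t_0+k\epsilon$. Then
\begin{equation}
\label{eq:main}
f(x^{(k)})-f(\hx(t))\le\frac{L}{2}(t-t_0)^2.
\end{equation}
The same bound holds for any limit point $\tx(t)$ of these estimates as
$\epsilon\to0$ with $t$ fixed.
\end{theorem}

\noindent
{\it Remark 1.} Since $0\le t_0\le t$, we have $(t-t_0)^2\le t^2-t_0^2$.
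So \eqref{eq:main} implies both of the original bounds, namely
$L(t^2-t_0^2)+L(t-t_0)\epsilon$ for $x^{(k)}$ and $L(t^2-t_0^2)$ for
$\tx(t)$. It improves the latter by the factor $2(t+t_0)/(t-t_0)$, which
is large for a short run from a warm start.

\smallskip\noindent
{\it Remark 2.} \citet{stagewise} also considers a seminorm $g$ with null
space $N$, restricting $z$ to $N^\perp$ in \eqref{eq:dir} and in the
definition of $g^*$. Our proof covers this case unchanged. Indeed,
$|\langle v,z\rangle|\le g^*(v)g(z)$ still holds when either $v$ or $z$
lies in $N^\perp$; the updates lie there by construction, and
$\nabla f(x^{(0)})$ does by optimality.

\subsection{The shrunken stagewise procedure}

Next is Theorem 2 of \citet{stagewise}. The original also assumes that
$(1-\alpha)/\epsilon^2\to\infty$, which we do not need. The proof is in
Appendix \ref{app:shrunk}.

\begin{theorem}
\label{thm:shrunk}
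Let $f$ and $g$ be as in Theorem \ref{thm:stage}, and fix $t\ge t_0$. Run
Algorithm \ref{alg:stage} with $\alpha<1$ until step $k$, where $t_k=t$,
and let $\epsilon\to0$ and $\alpha\to1$ with $(1-\alpha)/\epsilon\to0$.
Suppose that there are a constant $C$ and indices $r<k$, with
$r/k\to\theta\in(0,1)$, such that
\begin{equation}
\label{eq:decay}
\lambda_i/t_i\ge CL \;\;\text{for } i=1,\ldots,r-1,
\qquad
\lambda_r/t_r\le DL,
\end{equation}
where
\begin{equation}
\label{eq:D}
D=\frac{(C+1)\theta^2-2}{2}.
\end{equation}
Then any limit point $\tx(t)$ of the estimates $x^{(k)}$ is feasible at
$t$ and has $f(\tx(t))=f(\hx(t))$.
\end{theorem}

\noindent
{\it Remark 1.} The proof shows that these hypotheses hold only if $f$ is
constant. When $L>0$, conditions \eqref{eq:decay} and \eqref{eq:D} ask
the ratio $\lambda_i/t_i$ to lose more than half of its value in a single
small step, and \eqref{eq:slow} does not allow this. \citet{stagewise}
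left open which problems satisfy the decay condition. The answer is that
the theorem, while true, applies to no problem of interest.

\smallskip\noindent
{\it Remark 2.} One may therefore want a proof that actually estimates
the excess loss, as the original does. Appendix \ref{app:direct} gives
one. It shows that under \eqref{eq:decay} with {\it arbitrary} constants
$C$ and $D$,
\begin{equation}
\label{eq:CD}
f(\tx(t))-f(\hx(t))\le
L\Big(t^2+Du^2-\frac{C+1}{2}(u^2+t_0^2)\Big),
\quad\text{where } u=t_0+\theta(t-t_0),
\end{equation}
and that the choice \eqref{eq:D} makes the right-hand side nonpositive.
Either proof suffices on its own.

\subsection{A small lasso example}

Given $a>1$ and $\eta>0$, let $b=a+a^3/\eta$, and consider on $\R^2$
\begin{equation}
\label{eq:ex}
f(x)=\frac12(x_1+ax_2-a)^2+\frac{\eta}{2}(x_1+x_2-b)^2,
\qquad g(x)=\|x\|_1.
\end{equation}
This is a lasso problem with a nonsingular design. Condition
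\eqref{eq:lip} holds with $L=a^2+\eta$, the largest entry of the Hessian.
Between $t=1$ and $t=a$ the exact solution trades the second variable for
the first, whereas the stagewise updates never decrease a coordinate. The
next lemma, proved in Appendix \ref{app:ex}, measures the cost.

\begin{lemma}
\label{lem:ex}
Run Algorithm \ref{alg:stage} on \eqref{eq:ex}, and suppose that
$t_k=t=a$.
\begin{enumerate}
\item[(i)] If $t_0=1$ and $\alpha=1$, then
$f(x^{(k)})-f(\hx(t))\ge(t-t_0)^2/2$.
\item[(ii)] If $t_0=0$, then
\begin{equation*}
f(x^{(k)})-f(\hx(t))\ge
\frac{(a-1)^2}{2}\Big(1-t\,\frac{1-\alpha}{\epsilon}\Big)^2.
\end{equation*}
If in addition $(1-\alpha)/\epsilon<1/a^2$, then $\lambda_i/t_i$ is
strictly decreasing over $i=1,\ldots,k$.
\end{enumerate}
\end{lemma}

\noindent
{\it Remark 1.} As $a\to1$ and $\eta\to0$ we have $L\to1$. By part (i),
the constant $1/2$ in \eqref{eq:main} cannot be lowered, for any fixed
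$k\ge1$ or in the limit $\epsilon\to0$. This uses a warm start, and we do
not claim sharpness in the special case $t_0=0$.

\smallskip\noindent
{\it Remark 2.} By part (ii), the limiting excess loss is at least
$(a-1)^2/2$ whenever $(1-\alpha)/\epsilon\to0$. For instance, take
$\alpha=1-k^{-3/2}$ and $\epsilon=t(1-\alpha)/(1-\alpha^k)\sim t/k$. Then
$t_k=t$, and both rate assumptions of the original theorem hold. Hence
the decay condition cannot be deleted, nor replaced by the requirement
that $\lambda_i/t_i$ decrease.

\section{Discussion}
\label{sec:disc}

The general stagewise bound comes from a simple fact: the algorithm sets
off with the optimal slope $-\lambda_0$, and its slope deteriorates at
rate at most $L$. Convexity enters only at the starting point. It would
be interesting to know how much can be gained by using it along the whole
path when $t_0=0$.

Shrinkage does yield exact solutions, but in a different regime from that
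of Theorem \ref{thm:shrunk}. Let $T=\epsilon/(1-\alpha)$ and
$t_0<t=t_k<T$. Then \eqref{eq:up} is a Frank-Wolfe step of size
$1-\alpha$ on the ball of radius $T$, and the errors
$e_i=f(x^{(i)})-f(\hx(T))$ are known to satisfy
$e_{i+1}\le\alpha e_i+2L\epsilon^2$ \citep[Section 3.1]{xieli}. Since
$\alpha^k=(T-t)/(T-t_0)$, this gives
\begin{equation*}
f(x^{(k)})-f(\hx(t))\le e_k\le\frac{T-t}{T-t_0}\,e_0+2LT\epsilon,
\end{equation*}
which tends to zero as $\epsilon\to0$ and $T\to t$. Theorem
\ref{thm:shrunk} takes $T\to\infty$ instead. Lemma \ref{lem:ex}(ii) shows
that there are problems for which $T\to t$ is necessary.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:stage}}
\label{app:stage}

By convexity and \eqref{eq:lin},
\begin{equation}
\label{eq:tangent}
f(\hx(t))-f(x^{(0)})
\ge\langle\nabla f(x^{(0)}),\hx(t)-x^{(0)}\rangle
\ge-(t-t_0)\lambda_0.
\end{equation}
Each step has norm at most $\epsilon$, so
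$\lambda_i\ge\lambda_0-Li\epsilon$ by \eqref{eq:slow}. Together with
\eqref{eq:lip} and \eqref{eq:lin}, this gives
\begin{equation*}
f(x^{(i+1)})-f(x^{(i)})
=\int_0^1\langle\nabla f(x^{(i)}+s\Delta_i),\Delta_i\rangle\,ds
\le-\epsilon\lambda_i+\frac{L\epsilon^2}{2}
\le-\epsilon\lambda_0+\frac{L\epsilon^2}{2}(2i+1).
\end{equation*}
Summing over $i=0,\ldots,k-1$ and using $k\epsilon=t-t_0$,
\begin{equation*}
f(x^{(k)})-f(x^{(0)})\le-(t-t_0)\lambda_0+\frac{L}{2}(t-t_0)^2.
\end{equation*}
Subtracting \eqref{eq:tangent} proves \eqref{eq:main}. The bound passes
to limit points because $f$ is continuous. \qed

\subsection{Proof of Theorem \ref{thm:shrunk}}
\label{app:shrunk}

Feasibility follows from \eqref{eq:feas}. If $t=t_0$, no step is taken
and there is nothing to prove. Otherwise $k\ge(t-t_0)/\epsilon\to\infty$,
so eventually $r\ge3$ and $\alpha\ge2/3$. Then
$\alpha t_{r-1}\ge\alpha(1+\alpha)\epsilon\ge\epsilon$, and so
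\eqref{eq:up} and \eqref{eq:feas} give $t_r\le2t_{r-1}$ and
$g(x^{(r)}-x^{(r-1)})\le t_{r-1}$.

Suppose that $L>0$. As $\lambda_r\ge0$, condition \eqref{eq:decay} forces
$D\ge0$. By \eqref{eq:decay} and \eqref{eq:slow},
\begin{equation*}
CLt_{r-1}\le\lambda_{r-1}\le\lambda_r+Lt_{r-1}\le(2D+1)Lt_{r-1}.
\end{equation*}
Thus $C+1\le2(D+1)$. But \eqref{eq:D} says that
$C+1=2(D+1)/\theta^2>2(D+1)$, a contradiction.

Hence $L=0$, so $\nabla f$ is constant, and it is zero because
\eqref{eq:decay} now gives $\lambda_r=0$. Therefore $f$ is constant, and
$f(\tx(t))=f(\hx(t))$. \qed

\subsection{A second, direct proof of Theorem \ref{thm:shrunk}}
\label{app:direct}

As before, feasibility follows from \eqref{eq:feas}, and we may assume
$t>t_0$, so that $r\to\infty$. Let $v=\nabla f(x^{(k)})$ and
\begin{equation*}
E_i=\lambda_k-\lambda_i+L\,g(x^{(k)}-x^{(i)}),
\end{equation*}
which is nonnegative by \eqref{eq:slow}. From \eqref{eq:lip} and
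\eqref{eq:lin},
\begin{equation*}
\langle v,x^{(0)}\rangle+t_0\lambda_k\le t_0E_0,
\qquad
\langle v,\Delta_i\rangle+\epsilon\lambda_k\le\epsilon E_i.
\end{equation*}
By \eqref{eq:up}, we have
$(x^{(k)},t)=\alpha^k(x^{(0)},t_0)
+\sum_{i<k}\alpha^{k-1-i}(\Delta_i,\epsilon)$, with all weights in
$[0,1]$. Convexity and the last display therefore give
\begin{equation}
\label{eq:gap}
f(x^{(k)})-f(\hx(t))
\le\langle v,x^{(k)}\rangle+t\lambda_k
\le t_0E_0+\epsilon\sum_{i=0}^{k-1}E_i.
\end{equation}

We now pass to the limit; all $o(1)$ terms are uniform in $i$. The
sequence $t_i$ is monotone, since $t_{i+1}-t_i=\alpha(t_i-t_{i-1})$. So
$t_i\le t$ and $(1-\alpha)t_i=o(\epsilon)$ for $i\le k$. Each step thus
increases $t_i$ by $\epsilon(1+o(1))$ and, by \eqref{eq:feas}, has norm
at most $\epsilon(1+o(1))$. It follows that $k\epsilon\to t-t_0$, that
$t_r\to u=t_0+\theta(t-t_0)$, and that
$g(x^{(k)}-x^{(i)})\le t-t_i+o(1)$. By \eqref{eq:slow} and
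\eqref{eq:decay},
\begin{equation*}
\lambda_k\le L(Du+t-u)+o(1),
\qquad
\lambda_i\ge CLt_i-o(1)\;\;\text{for } 0\le i<r,
\end{equation*}
where the case $i=0$ comes from $i=1$. Using these for $i<r$, and
\eqref{eq:slow} for $i\ge r$,
\begin{equation*}
E_i\le o(1)+
\begin{cases}
L\big(Du+2t-u-(C+1)t_i\big) & \text{for } i<r,\\
2L(t-t_i) & \text{for } i\ge r.
\end{cases}
\end{equation*}
Inserted into \eqref{eq:gap}, these bounds form Riemann sums, and we
obtain
\begin{equation*}
f(\tx(t))-f(\hx(t))\le
L\bigg(u(Du+2t-u)-(C+1)\Big(t_0^2+\int_{t_0}^u s\,ds\Big)
+\int_u^t2(t-s)\,ds\bigg),
\end{equation*}
which simplifies to \eqref{eq:CD}. If $L=0$, this bound is zero. If
$L>0$, then $D\ge0$ because $\lambda_r\ge0$, and \eqref{eq:D} together
with $\theta t\le u\le t$ gives
\begin{equation*}
\frac{C+1}{2}(u^2+t_0^2)\ge(D+1)\frac{u^2}{\theta^2}
\ge(D+1)t^2\ge t^2+Du^2.
\end{equation*}
In either case $f(\tx(t))\le f(\hx(t))$, and equality holds by
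feasibility. \qed

\medskip\noindent
{\it Remark.} The middle term of \eqref{eq:gap} is the duality gap
tracked in \citet{stagewise}. When $\alpha=1$ we have
$E_i\le2L(k-i)\epsilon$, so \eqref{eq:gap} bounds this gap by
$L(t^2-t_0^2)+L(t-t_0)\epsilon$. Thus this by-product of the original
proof of Theorem \ref{thm:stage} needs no recursion either.

\subsection{Proof of Lemma \ref{lem:ex}}
\label{app:ex}

Write $\rho=x_1+ax_2-a$ and $\sigma=\eta(x_1+x_2-b)$, so that
$\nabla f(x)=(\rho+\sigma,\,a\rho+\sigma)$. On the ball $\|x\|_1\le a$ we
have $\rho\le a^2-a$ and $\sigma\le-a^3$, so both partial derivatives are
negative. An update made from this ball therefore has nonnegative
coordinates summing to $\epsilon$, and it equals $(0,\epsilon)$ if
$\rho<0$.

The points $(0,1)$ and $(a,0)$ are the solutions at radii $1$ and $a$:
each makes the first square in \eqref{eq:ex} zero and minimizes the
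second over its ball, and $f$ is strictly convex. In both parts of the
lemma, then, $x^{(0)}=(0,t_0)$. The sequence $t_i$ increases to $t_k=a$,
and by induction $x^{(i)}$ has nonnegative coordinates summing to $t_i$.
At $x^{(k)}$, the second square is the same as at $(a,0)$, and
$\rho=(a-1)x^{(k)}_2$. Hence
\begin{equation*}
f(x^{(k)})-f(\hx(a))=\frac{(a-1)^2}{2}\big(x^{(k)}_2\big)^2.
\end{equation*}
In part (i), $x^{(k)}_2\ge x^{(0)}_2=1$, which proves the claim.

In part (ii), let $j$ be the first index with $t_j\ge1$. At a point
$(0,t_i)$ with $t_i<1$ we have $\rho<0$, so by induction
$x^{(j)}=(0,t_j)$. Consequently
$x^{(k)}_2\ge\alpha^{k-j}t_j\ge\alpha^k=1-t(1-\alpha)/\epsilon$, which
gives the bound. Finally, $\lambda_i$ is the value of
$-\sigma-\min(\rho,a\rho)$ at $x^{(i)}$. At each step $\sigma$ increases,
and $\rho$ changes by at least $\epsilon-(1-\alpha)a^2$. When this is
positive, $\lambda_i$ strictly decreases, and so does $\lambda_i/t_i$.
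\qed

\end{document}
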